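# A Short Proof of the Universal Coding Bound on Convergence Rates of Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Merhav showed that a universal code with small redundancy limits the convergence rate of every estimator, outside a set of parameters of vanishing volume. We prove this theorem by applying $\ln t\le t-1$ once and integrating a Kraft sum over the parameter. The proof needs no packing, prior, data processing inequality, or entropy estimate. It also replaces the vanishing lower bound on the error probability by a constant, whose range is best possible. The two companion results of the same paper follow in a few lines each, with smaller constants.**

***Index Terms*—Parameter estimation, lower bounds, universal coding, Kraft inequality, exception sets.**

## I. Introduction

Good compression and good estimation compete with each other. Rissanen [2] proved that an accurate estimator forces every code to be redundant for most parameter values; see [3]–[5] for later developments. Merhav [1, Theorem 1] proved the dual statement: if a $k$-parameter family can be encoded within $k\mu_n$ nats of its entropy, then no estimator converges much faster than $e^{-\mu_n}$, except on a set of vanishing volume. Two established routes lead to this theorem.

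The *packing* route is the one taken in [1]. It splits the redundancy according to whether the estimate is accurate. One part is bounded by Jensen's inequality, and the other by an entropy estimate involving the alphabet size. The exception set is then packed with balls, the balls are counted, and their radii are doubled to obtain a cover. Because of the entropy estimate, the resulting error probability is only of order $\mu_n/n$.

The *Bayesian* route uses the continuum Fano inequality of Duchi and Wainwright [6] or one of its relatives [7]–[12]. It is the shortest existing route that we know, particularly in the form given by Gerchinovitz, Ménard, and Stoltz [9, Lemma 5]. One places a uniform prior on a measurable part of the exception set having finite positive volume. Data processing and joint convexity reduce the average redundancy to a divergence between two Bernoulli laws. One then bounds a binary entropy and the prior mass of a ball, and solves for the volume that normalizes the prior.

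This note gives a direct argument. For a given $\theta$, subtract $b$ nats from the length of every word on which the estimate is close to $\theta$. If such words are likely under $\theta$ and $b$ is large enough, the mean length falls below the entropy, so the Kraft sum must rise above one. But a given word is shortened only when $\theta$ lies in one small ball. Hence the Kraft sum can rise substantially only on a set of small volume. Written out, this is one chain of inequalities and one integral, (A.2) and (A.3) below. Of the steps in the Bayesian route, only the volume of a ball remains.

The ingredients are not new. The inequality in (A.2) is Gibbs' inequality, a linearized form of the Donsker–Varadhan bound [13]. Applying such bounds to indicator functions is a known way to derive Fano-type inequalities; see [11]. Ball volumes replace packings in [6], and exception sets are controlled by averaging over the parameter in [4]. Moreover, the Bayesian route also yields a volume bound of the form (3) below. Our contribution is to apply Gibbs' inequality separately at each $\theta$, so that the exception set is dominated by an explicit integrable function and all intermediate reductions disappear.

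Section II states the theorem and the two companion results. Section III gives examples showing what cannot be improved. The proofs, which use no cited result, are in the Appendix.

## II. Results

Let $\{p_\theta,\ \theta\in\Theta\}$, $\Theta\subseteq\mathbb R^k$, be probability mass functions on the words $x$ of length $n$ over a finite alphabet. An *estimator* is a map $\hat\theta_n=f_n(x)$ into $\Theta$. A *length function* $L_n$, measured in nats, satisfies the Kraft inequality

$$\sum_x e^{-L_n(x)}\le 1. \tag{1}$$

Its *redundancy* $R_n(L_n,\theta)$ is defined by

$$nR_n(L_n,\theta)=E_\theta\big[L_n(x)+\ln p_\theta(x)\big].$$

We write $V_k$ for the volume of the Euclidean unit ball and $\mathrm{Vol}$ for Lebesgue outer measure. No regularity of $p_\theta$ in $\theta$ is assumed, not even measurability. Given an estimator, a positive sequence $\lambda_n$, and constants $C>0$ and $0<\delta<1$, the *exception set* is

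$$A_\delta(n)=\Big\{\theta\in\Theta:\ \Pr\{\lambda_n\|\hat\theta_n-\theta\|>C\mid\theta\}\le\delta\Big\}. \tag{2}$$

**Theorem 1:** *Let $\zeta>1$ and $\lambda_n\to\infty$. Suppose that, for all large $n$, $\ln\lambda_n\ge\zeta\mu_n$ and $nR_n(L_n,\theta)\le k\mu_n$ for every $\theta\in\Theta$. Then, for every estimator, every $C>0$, every $0<\delta<1-1/\zeta$, and all large $n$,*

$$\mathrm{Vol}\{A_\delta(n)\}\le V_k\Big(\frac{C}{\lambda_n}\Big)^k\exp\Big\{\frac{k\mu_n+1}{1-\delta}\Big\}, \tag{3}$$

*and the right-hand side tends to zero. In particular, if $\mu_n/n\to0$, then for every $\epsilon>0$ and all large $n$,*

$$\Pr\{\lambda_n\|\hat\theta_n-\theta\|>C\mid\theta\}\ge\epsilon\,\frac{\mu_n}{n} \tag{4}$$

*for all $\theta\in\Theta$ outside a set whose volume tends to zero.*

The last assertion is [1, Theorem 1], with the event scaled by $\lambda_n$ as specified in [1, eq. (A.1)]. The monotonicity assumptions and the restriction $\epsilon\le\epsilon(\zeta)$ made there are not needed. The condition $\lambda_n\to\infty$ is implicit in [1], where the last step of the proof requires it. It is automatic when $\mu_n\to\infty$, and Section III shows that the statement is false without it.

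The first assertion is stronger than (4). Outside a set of vanishing volume, the error probability exceeds any fixed $\delta<1-1/\zeta$.

The proof uses the redundancy bound only at the point $\theta$ under consideration. It therefore shows that, for all $n$, $\rho\ge0$, $r>0$, and $0<\delta<1$,

$$\mathrm{Vol}\Big\{\theta:\ nR_n(L_n,\theta)\le\rho,\ \ \Pr\{\|\hat\theta_n-\theta\|>r\mid\theta\}\le\delta\Big\}\le V_kr^k e^{(\rho+1)/(1-\delta)}. \tag{5}$$

This inequality contains both directions of the duality. Suppose that $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability, uniformly in $\theta$. Given $0<\eta<1$, take $\delta=\eta/2$, $\rho=(1-\eta)(k/2)\ln n$, and $r=C/\sqrt n$, with $C$ so large that the second condition in (5) holds on all of $\Theta$ for large $n$. The right-hand side tends to zero. Thus every code has $nR_n>(1-\eta)(k/2)\ln n$ outside a set of vanishing volume, which is Rissanen's conclusion [2].

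The other two results of [1] are stated in terms of Shtarkov's sum [14],

$$S_n=\sum_x\bar p(x),\qquad \bar p(x)=\sup_{\theta\in\Theta}p_\theta(x).$$

For these, the integration step alone suffices.

**Theorem 2:** *Let $\mu_n=k^{-1}\ln S_n$. For every $n$, every estimator, and all $\lambda_n>0$, $C>0$, and $0<\delta<1$,*

$$\mathrm{Vol}\{A_\delta(n)\}\le\frac{V_kC^k}{1-\delta}\Big(\frac{e^{\mu_n}}{\lambda_n}\Big)^k. \tag{6}$$

*In particular, this volume tends to zero if $e^{-\mu_n}\lambda_n\to\infty$.*

This is [1, Theorem 2], with a volume bound smaller by the factor $2^k$. It is the Lebesgue measure counterpart of a known bound in terms of maximal leakage [11], [12, Corollary 3.12]. Replacing the indicator of a ball by a tapered function gives a bound on moments.

**Corollary 1:** *Let $\lambda_n=S_n^{1/k}$. For every $n$, every estimator, and all $s>0$ and $B>0$,*

$$\mathrm{Vol}\Big\{\theta\in\Theta:\ E_\theta\|\hat\theta_n-\theta\|^s\le\frac{B^s}{\lambda_n^s}\Big\}\le V_k\Big(1+\frac sk\Big)^{k/s}B^k. \tag{7}$$

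The constant in [1, Corollary 1] is $2^k(1+k/s)$ times this one. For the mean-square error of a scalar parameter, it drops from $6\sqrt3$ to $2\sqrt3$.

The alphabet size appears in none of the proofs. All three results therefore hold for densities with respect to a $\sigma$-finite measure. Sums become integrals, Tonelli's theorem justifies exchanging them, and $f_n$, $L_n$, and $\bar p$ are assumed measurable in $x$. Theorem 2 and Corollary 1 then require $S_n<\infty$.

## III. Examples

We first show that the range of $\delta$ in Theorem 1 cannot be enlarged. Fix $\zeta>1$, and put $a=1/\zeta$ and $\Theta=[0,1)$. Let $\theta_1,\theta_2,\ldots$ be the binary digits of $\theta$, taking the terminating expansion when there are two. Consider the binary source whose first symbol $x_1$ equals $1$ with probability $a$, with $x_{2^j}=x_1\theta_j$ for $j\ge1$, and with all other symbols equal to $0$. When $x_1=1$, a word of length $n$ reveals $m=\lfloor\log_2n\rfloor$ digits of $\theta$.

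Let $q$ give mass $1-a$ to the zero word and mass $a2^{-m}$ to each of the other $2^m$ possible words. The length function $L_n(x)=-\ln[(q(x)+2^{-n})/2]$ satisfies (1), and

$$nR_n(L_n,\theta)\le E_\theta\ln\frac{p_\theta(x)}{q(x)}+\ln2=(am+1)\ln2 .$$

So we may take $\mu_n=(am+1)\ln2$ and $\lambda_n=e^{\zeta\mu_n}=2^{m+\zeta}$. The estimator $\hat\theta_n=\sum_{j=1}^m x_{2^j}2^{-j}$ errs by at most $2^{-m}$ when $x_1=1$. Hence, with $C=2^\zeta$,

$$\Pr\{\lambda_n|\hat\theta_n-\theta|>C\mid\theta\}\le1-1/\zeta\qquad\text{for all }\theta\text{ and }n.$$

At $\delta=1-1/\zeta$, the exception set is therefore all of $\Theta$.

Next we show that $\lambda_n\to\infty$ is needed. In [1] the sequence $\lambda_n$ is nondecreasing, so the only alternative is that it is bounded, say by $\Lambda$. Suppose that $\mathrm{Vol}\{\Theta\}>0$. Countably many balls of radius $C/\Lambda$ centered in $\Theta$ cover $\Theta$, so one of them, with center $\theta_0$, meets $\Theta$ in positive volume. On this fixed set, the constant estimator $\hat\theta_n=\theta_0$ makes the left-hand side of (4) zero for every $n$. With bounded $\lambda_n$, the conclusion can thus hold only trivially: either $\Theta$ is a null set, or $\mu_n=0$ for all large $n$.

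Finally, the constant in (7) is optimal for densities. Let $\Theta$ be a closed ball of radius $T$, and let a single observation $x$ be uniform on the unit ball centered at $\theta$. Then $S_1=(T+1)^k$ and $\lambda_1=T+1$. If $\hat\theta_1$ is the projection of $x$ onto $\Theta$, then

$$E_\theta\|\hat\theta_1-\theta\|^s\le E_\theta\|x-\theta\|^s=\frac{k}{k+s}.$$

For $B=(T+1)(1+s/k)^{-1/s}$, the two sides of (7) are therefore $V_kT^k$ and $V_k(T+1)^k$. Their ratio tends to one as $T\to\infty$.

## Appendix

Each proof exhibits a measurable function $g\ge0$ on $\mathbb R^k$ that is at least $1$ on the exception set. The volume of that set is then at most $\int g$.

*Proof of Theorem 1:* Fix $n$ large enough for the hypotheses to hold. Let $I_\theta(x)$ equal $1$ if $\|f_n(x)-\theta\|\le C/\lambda_n$, and $0$ otherwise. Put

$$b=\frac{k\mu_n+1}{1-\delta},\qquad g(\theta)=e^b\sum_xe^{-L_n(x)}I_\theta(x). \tag{A.1}$$

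For $\theta\in A_\delta(n)$,

$$1\le bE_\theta I_\theta(x)-nR_n(L_n,\theta)=E_\theta\ln\frac{e^{bI_\theta(x)-L_n(x)}}{p_\theta(x)}\le\sum_xe^{bI_\theta(x)-L_n(x)}-1\le g(\theta). \tag{A.2}$$

The first inequality holds because $E_\theta I_\theta\ge1-\delta$ and $nR_n\le k\mu_n$. The second is $\ln t\le t-1$; including the words with $p_\theta(x)=0$ only increases the sum. The third follows from $e^{bI_\theta}\le1+e^bI_\theta$ and (1).

For fixed $x$, the function $\theta\mapsto I_\theta(x)$ is the indicator of a ball of radius $C/\lambda_n$. Using (1) again,

$$\mathrm{Vol}\{A_\delta(n)\}\le\int_{\mathbb R^k}g(\theta)\,d\theta\le e^bV_k(C/\lambda_n)^k, \tag{A.3}$$

which is (3). Since $\mu_n\le\zeta^{-1}\ln\lambda_n$, this bound is at most a constant times $\lambda_n^{-k+k/[\zeta(1-\delta)]}$, which tends to zero because $\zeta(1-\delta)>1$. Finally, if $\mu_n/n\to0$, then $\epsilon\mu_n/n\le\delta$ for all large $n$, so (4) holds outside $A_\delta(n)$. ∎

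*Proof of Theorem 2:* With the same $I_\theta$, put $g(\theta)=(1-\delta)^{-1}\sum_x\bar p(x)I_\theta(x)$. On $A_\delta(n)$ we have $g(\theta)\ge(1-\delta)^{-1}E_\theta I_\theta\ge1$. The integral of $g$ is $(1-\delta)^{-1}S_nV_k(C/\lambda_n)^k$, which is the right-hand side of (6). ∎

*Proof of Corollary 1:* Put $r=(1+s/k)^{1/s}B/\lambda_n$ and

$$K(u)=\frac{k+s}{s}\max\Big\{0,\ 1-\frac{\|u\|^s}{r^s}\Big\},\qquad g(\theta)=\sum_x\bar p(x)K(f_n(x)-\theta).$$

If $\theta$ belongs to the set in (7), then $E_\theta\|\hat\theta_n-\theta\|^s/r^s\le k/(k+s)$. Hence

$$g(\theta)\ge E_\theta K(\hat\theta_n-\theta)\ge\frac{k+s}{s}\Big(1-\frac{k}{k+s}\Big)=1.$$

The average of $\|u\|^s/r^s$ over the ball $\|u\|\le r$ is $\int_0^1kt^{k+s-1}dt=k/(k+s)$, so $\int K=V_kr^k$. Therefore $\int g=S_nV_kr^k=V_k(1+s/k)^{k/s}B^k$. ∎
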